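\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Private Black-Box Learning in an Unknown Geometry:\\ Near-Optimal Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

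\begin{abstract}
We study when an arbitrary learning algorithm can be made differentially private (DP) at little cost. Existing general transformations either take superpolynomial time or multiply the sample size by at least $\sqrt d$, where $d$ is the number of parameters.

We show that a small failure probability is enough. Suppose an algorithm uses $m$ samples and fails with probability about $e^{-d}$. Then $\tO((m+d)/\eps)$ samples and polynomially many black-box calls give an $(\eps,\delta)$-DP algorithm with twice the error, plus an inverse-polynomial term. This holds in every Euclidean norm, and \emph{the norm need not be known}. For failure probability $e^{-B}$ with $B\le d$ we use $\tO((md/B+d)/\eps)$ samples, and we prove a lower bound matching this tradeoff up to logarithmic factors. The transformation runs a noisy iteration on the weights of the samples that is contractive for every black box. It yields an efficient reduction from private to robust estimation. Combined with iterative localization, it reduces private stochastic convex optimization to its non-private counterpart with no assumption on the individual losses.
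\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) one receives i.i.d.\ samples from a distribution $\cP$ and seeks an approximate minimizer of a convex population loss $F$ on a subset of $\R^d$. Following Bassily et al.~\cite{BFTT19}, Feldman, Koren and Talwar \cite{FKT20} showed that for smooth Lipschitz convex losses, constant $\eps$ and at least $d$ samples, differential privacy \cite{DMNS06} costs essentially nothing in accuracy or in running time. Their localization technique reduces the private problem to finding a \emph{uniformly stable} non-private algorithm. Stability is a worst-case property, and it comes from the convexity and regularity of every individual loss.

Many good algorithms have no such property. Least squares and maximum likelihood are unstable on worst-case inputs, and their error is measured in a norm that depends on $\cP$. Private algorithms for such problems have been designed one at a time \cite{BHS23,KDH23,HKMN23,BHH24,ABMT25}. This leaves a basic question: can the accuracy of an algorithm, by itself, be converted into privacy efficiently and with little loss?

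The standard general tool is sample-and-aggregate \cite{NRS07}. It is efficient, but in a known Euclidean norm it runs the algorithm on about $\sqrt d/\eps$ disjoint samples. Aggregators that adapt to an unknown norm \cite{BHS23,KDH23} need about $d/\eps$. Hopkins et al.~\cite{HKMN23} and Asi, Ullman and Zakynthinou \cite{AUZ23} avoid this overhead for robust estimators, extending a connection found in \cite{DL09}. Their reduction is inefficient in general, although \cite{HKMN23} implement it for certain sum-of-squares estimators. Whether a black-box reduction can preserve efficiency is posed as an open question in \cite{AUZ23}. Recent black-box wrappers \cite{LRSS25,SS25} and the efficient wrapper for monotone statistics \cite{BLMS26} are designed for real-valued outputs.

We give a polynomial-time transformation whose overhead is polylogarithmic in the dimension. Write $|\cdot|$ for the $\ell_2$ norm. We scale the parameter space to the unit ball $\mathbb B\subset\R^d$. A seminorm is \emph{Euclidean} if it has the form $\|y\|_H=\sqrt{y^\top Hy}$ with $H\succeq0$.

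\begin{thm}\label{thm:main}
Let $1\le B\le d$, $\eps\in(0,1]$, $\delta,\nu\in(0,1/10]$, and $p=\Theta(\log\frac{m+d}{\nu\delta})$. There is an algorithm $\M$ that is given black-box access to a randomized map $\A\colon\cX^m\to\mathbb B$, takes
\[
N=O\Big(\frac{p^8}{\eps}\Big(\frac{md}{B}+d\Big)\Big)
\]
samples, and has the following properties.
\begin{enumerate}
\item[(i)] For every $\A$, it is $(\eps,\delta)$-DP.
\item[(ii)] It uses $\mathrm{poly}(m,d,1/\eps,1/\nu,\log(1/\delta))$ arithmetic operations and calls to $\A$.
\item[(iii)] For every distribution $\cP$, point $\theta\in\mathbb B$, radius $\alpha\ge0$ and Euclidean seminorm $\|\cdot\|\le|\cdot|$,
\[
\Pr_{S\sim\cP^m}\big[\|\A(S)-\theta\|>\alpha\big]\le e^{-B}(\nu\delta)^5
\quad\Longrightarrow\quad
\Pr_{S\sim\cP^N}\big[\|\M(S)-\theta\|>2\alpha+\nu\big]\le\delta .
\]
For a general seminorm $\|\cdot\|\le|\cdot|$ of type-2 constant $\tau$ (Definition~\ref{def:type}), the error is $(1+\tau)\alpha+\nu$.
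\end{enumerate}
\end{thm}

Neither $\alpha$ nor the norm is an input to $\M$. The resolution $\nu$ accounts for the range and conditioning of the problem and enters the sample size only logarithmically.

The main case is $B=d$. Many estimators need $O((d+t)/\alpha^2)$ samples for failure probability $e^{-t}$, so taking $t\approx d$ costs them only a constant factor. For all such estimators, privacy costs a factor $\tO(1/\eps)$. In particular, a known preconditioner is not needed. We now outline the techniques and the other results.

\paragraph{Bagging with reweighted samples:}
We average $\A$ over random subsamples and add Gaussian noise whose covariance is also computed from these subsamples. Such noise is small in every Euclidean norm in which $\A$ is accurate. It is not private as it stands, since a single record may be responsible for an entire direction of the covariance. For mean estimation one can down-weight records of high leverage \cite{BHS23,KDH23}. For a black box, however, removing one record can make any other record influential, so a small change in the data can start an unbounded cascade of removals.

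\paragraph{A contractive iteration on the weights:}
We let the log-weights of the records follow a noisy iteration. A drift lowers the weights of influential records. The noise is injected along the directions to which the black box is sensitive. Under a suitable coupling, a perturbation of the weights and of the accumulated covariance evolves by a gradient step on a \emph{convex quadratic}, plus a smaller random term. This is true for every $\A$. Contractivity then gives privacy, much as in amplification by iteration \cite{FMTT18}. We implement the coupling by Gaussian integration by parts, in the style of gradient and Harnack estimates for diffusions \cite{EL94,Wan11}. Bounds on the average influence under subsampling appear in \cite{Bla23}, and retiring records that exhaust a budget appears in \cite{FZ21}.

\paragraph{Utility:}
The total change in the weights is controlled by the growth of the log-determinant of the covariance, which is $\tO(d)$. As a result the subsampling distribution stays within R\'enyi divergence $B$ of its starting point. An event of probability much less than $e^{-B}$ therefore remains unlikely. Section~\ref{sec:main} contains the algorithm and its analysis.

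\paragraph{Localization:}
In Section~\ref{sec:apps} we use Theorem~\ref{thm:main} in place of uniform stability in the localization scheme of \cite{FKT20}. Any high-confidence solver for regularized SCO becomes private, with the Lipschitz constant and diameter entering the sample overhead only through logarithms. We also show that an estimator tolerating an $\eta$ fraction of corruptions becomes private with $\tO((m+d/\eta^2)/\eps)$ samples. This gives an affirmative answer, for approximate DP, to the question of \cite{AUZ23}.

\paragraph{Lower bounds and limitations:}
Section~\ref{sec:lower} shows that the term $md/(B\eps)$ is necessary up to logarithms, regardless of running time. It also shows that the concentrated privacy achieved in \cite{FKT20} cannot be obtained here with polynomially many calls. Our running time is a large polynomial and depends polynomially on $1/\nu$. We lose a factor $\tau$ in norms such as $\ell_1$. For particular problems, specialized algorithms and the inefficient reductions of \cite{HKMN23,AUZ23} can have a better dependence on $\eps$ and $\eta$.

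\section{Preliminaries}

\subsection{Differential Privacy}
Two distributions are \emph{$(\eps,\delta)$-close} if the probability of every event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. An algorithm is $(\eps,\delta)$-DP if its output distributions are $(\eps,\delta)$-close on any two datasets that differ in one record.

\begin{lem}[\cite{BBG18}]\label{lem:amp}
Running an $(\eps_0,\delta)$-DP algorithm on $n$ out of $N$ records, drawn without replacement and in random order, is $(\frac nN(e^{\eps_0}-1),\delta)$-DP.
\end{lem}

\subsection{Gaussian Vectors}
\begin{defn}\label{def:type}
The type-2 constant of a seminorm is the least $\tau\ge1$ such that $\E\|G\|\le\tau$ whenever $G\sim\cN(0,\E XX^\top)$ for a random vector $X$ with $\|X\|\le1$.
\end{defn}
Euclidean seminorms have $\tau=1$. The $\ell_\infty$ and spectral norms have $\tau=O(\sqrt{\log d})$, also after any linear change of variables. The following moment bound is standard.

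\begin{lem}\label{lem:moment}
For $p\ge2$, a fixed vector $v$ and a centered Gaussian vector $G$, we have $(\E|v+G|^p)^{2/p}\le|v|^2+p\,\E|G|^2$.
\end{lem}
\begin{proof}
Let $M(t)=\E|v+\sqrt t\,G|^p$. The Hessian of $|y|^p$ has norm $p(p-1)|y|^{p-2}$. The heat equation and Jensen's inequality give $M'\le\frac12p(p-1)\E|G|^2M^{1-2/p}$. Hence $(M^{2/p})'\le(p-1)\E|G|^2$.
\end{proof}

\subsection{Functions of a Random Subsample}
For $x\in[0,1]^n$, write $I\sim x$ for the random subset of $[n]$ containing each $i$ independently with probability $x_i$. For $f\colon2^{[n]}\to\mathbb B$, the function $\Phi(x)=\E_{I\sim x}f(I)$ is multilinear, and $\partial_i\Phi(x)=\E_{I\sim x}[f(I\cup\{i\})-f(I\setminus\{i\})]$. Write $\partial_V=\prod_{i\in V}\partial_i$. The Fourier coefficients of $f$ under $I\sim x$ are
\[
\hat f(V)=\prod_{i\in V}\sqrt{x_i(1-x_i)}\;\partial_V\Phi(x).
\]
Parseval's identity \cite{OD14} gives $\sum_{V\ne\emptyset}\hat f(V)\hat f(V)^\top=\Cov_{I\sim x}f(I)$. The trace of this matrix is at most $1$.

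\section{Privacy via Contractive Reweighting}\label{sec:main}

We first construct a $(5,\delta)$-DP algorithm on $n$ records. Let $p=\lceil C_0\ln\frac{m+d}{\nu\delta}\rceil$ and
\begin{gather*}
\sigma=\frac{\nu}{4\sqrt{pd}},\qquad \kappa=576p^4,\qquad w^2=2\kappa p^2,\qquad W=w^2+1,\qquad r=\frac{B}{100pd},\qquad q=\frac rW,\\
n=\Big\lceil\frac{8(m+B+p)}q\Big\rceil,\qquad T=\Big\lceil\frac{36\kappa}{\sigma^4}\Big\rceil,\qquad h=\frac1T,\qquad\gamma=\frac h{\sigma^2}.
\end{gather*}
We take the universal constant $C_0$ large enough that $n,T\le e^{p/20}$ and $e^{-p}\le(\nu\delta)^{20}$.

Fix a dataset $S\in\cX^n$. For $I\subseteq[n]$, let $a(I)$ be the output of $\A$ on the first $m$ records indexed by $I$, or $0$ if $|I|<m$. Let $f(I)$ be the expectation of $a(I)$ over the coins of $\A$, and let $\Phi$ be the multilinear extension of $f$.

The \emph{state} is $\omega=(c,Q,\mu)$, where $c\in(-\infty,0]^n$, $Q\succeq\sigma^2I_d$ and $\mu\in\R^d$. Record $i$ is sampled with probability $x_i=qe^{c_i}$. A \emph{mask} $z\in\{0,W\}^n$ has independent entries of mean $1$ and hence variance $w^2$. The entrywise product $x\circ z$ lies in $[0,r]^n$. The algorithm uses three statistics of the state:
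\begin{equation}\label{eq:stats}
\Phi=\Phi(x),\qquad \Sigma=\Cov_z\Phi(x\circ z),\qquad C_{ij}=\E_z\big[g_i(z)^\top Q^{-1}g_j(z)\big],
\end{equation}
where $g_i(z)=x_i\,(\partial_i\Phi)(x\circ z)$ is the influence of record $i$ under the mask $z$.

\begin{algorithm}[htb]
\caption{Reweighted bagging}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\cX^n$, black box $\A$.
\STATE $c\leftarrow0$, \ $Q\leftarrow\sigma^2I_d$, \ $\mu\leftarrow0$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute the statistics $\Phi,\Sigma,C$ of \eqref{eq:stats}, and draw $\xi\sim\cN(0,I_n)$.
\STATE $c\leftarrow\min\{0,\ c-\tfrac12\kappa hw^2\diag(C)+\kappa\sqrt h\,C^{1/2}\xi\}$, coordinatewise.
\STATE $Q\leftarrow Q+h\Sigma$, \ $\mu\leftarrow\mu+h\Phi$.
\ENDFOR
\RETURN a sample from $\cN(\mu,Q)$.
\end{algorithmic}
\end{algorithm}

We call Algorithm~\ref{alg} with exact statistics the \emph{exact chain}. Section~\ref{sec:impl} replaces them by Monte Carlo estimates.

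\subsection{The Iteration in Fourier Coordinates}
For $V\subseteq[n]$ let $\Theta_V=w^{|V|}\big(\prod_{i\in V}x_i\big)\partial_V\Phi(x)$. In particular $\Theta_\emptyset=\Phi$. The functions $\chi_V(z)=\prod_{i\in V}(z_i-1)/w$ are orthonormal, and Taylor expansion at $x$ gives
\[
\Phi(x\circ z)=\sum_V\Theta_V\chi_V(z),\qquad g_i(z)=\frac1w\sum_{V\not\ni i}\Theta_{V\cup i}\,\chi_V(z).
\]
By multilinearity, the derivative of $\Theta_V$ with respect to $c$ in a direction $u$ is
\begin{equation}\label{eq:deriv}
\dot\Theta_V=\Big(\sum_{i\in V}u_i\Big)\Theta_V+\frac1w\sum_{j\notin V}u_j\Theta_{V\cup j}.
\end{equation}
Define the whitened coefficients $F_V=\sqrt h\,Q^{-1/2}\Theta_V$ for $V\ne\emptyset$, and set $F_\emptyset=0$. Let $P=\sum_VF_VF_V^\top$. Since $\Sigma=\sum_{V\neq\emptyset}\Theta_V\Theta_V^\top$, one step of the exact chain has the same law as
\begin{equation}\label{eq:step}
c_i'=\min\Big\{0,\ c_i-\frac\kappa2\sum_{V\ni i}|F_V|^2+\frac\kappa w\sum_{V\not\ni i}\ip{F_{V\cup i}}{\zeta_V}\Big\},\qquad Q'=Q^{1/2}(I+P)Q^{1/2},
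\end{equation}
together with $\mu'=\mu+h\Theta_\emptyset$. Here the $\zeta_V\sim\cN(0,I_d)$ are independent.

\begin{lem}\label{lem:fourier}
In every state, $\Sigma\preceq r\Cov_{I\sim x}f(I)$ and
\[
\sum_V|V|\,|F_V|^2\le\gamma,\qquad\sum_{|V|>p}|V|^2|F_V|^2\le2^{-p}\gamma .
\]
\end{lem}
\begin{proof}
We have $\Theta_V=\hat f(V)\prod_{i\in V}w\sqrt{x_i/(1-x_i)}$, and $w^2x_i/(1-x_i)\le Wq=r$. Parseval's identity gives the first claim. Also $|F_V|^2\le\gamma r^{|V|}|\hat f(V)|^2$. The other two claims follow because $r\le1/8$ implies $\ell r^\ell\le\ell^2r^\ell\le2^{-\ell}$.
\end{proof}

\subsection{Contraction of the Iteration}
The next lemma is the core of the paper. It says that output probabilities depend smoothly on the state, in the multiplicative sense that privacy requires.

\begin{lem}\label{lem:contract}
Fix a dataset and a measurable $\mathcal O\subseteq\R^d$. Let $\varphi_t(\omega)$ be the probability that the exact chain, started in state $\omega$ at time $t$, outputs a point of $\mathcal O$. Let $\psi_t=\varphi_t+e^{-p}$. Then for all $0\le t\le T$ and all states $\omega,\tilde\omega$,
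\[
|\ln\psi_t(\omega)-\ln\psi_t(\tilde\omega)|\le\frac{|c-\tilde c|}p+12p\Big(\frac{\|Q-\tilde Q\|_F}{\sigma^2}+\frac{|\mu-\tilde\mu|}\sigma\Big).
\]
\end{lem}
\begin{proof}
We may replace $\min\{0,y\}$ in \eqref{eq:step} by the smooth $1$-Lipschitz map $\pi(y)=-s\ln(1+e^{-y/s})$, since the conclusion survives the limit $s\to0$. Backward induction then shows that each $\varphi_t$ is continuously differentiable with bounded derivative. This justifies differentiating under the expectations below.

For a direction $\dot\omega=(u,\dot Q,\dot\mu)$ at $\omega$, put
\[
\Delta=Q^{-1/2}\dot QQ^{-1/2},\qquad \eta=Q^{-1/2}\dot\mu,\qquad v=\big(u,\tfrac{\sqrt\kappa}2\Delta\big),
\]
so that $|v|^2=|u|^2+\frac\kappa4\|\Delta\|_F^2$. For $Z\in\R$ define
\[
\|\dot\omega,Z\|_t^2=|v|^2+\frac{\kappa|\eta|^2}{4(1+th)}+\frac{\kappa Z^2}{4p}.
\]
We prove by backward induction that for all $\omega,\dot\omega,Z$,
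\begin{equation}\label{eq:claim}
\big|D\varphi_t(\omega)[\dot\omega]+Z\varphi_t(\omega)\big|\le\frac{4p}{\sqrt\kappa}(1+h)^{(T-t)/2}\,\|\dot\omega,Z\|_t\;\varphi_t(\omega)^{1-1/p}.
\end{equation}
This suffices. Indeed, take $Z=0$ and use $(1+h)^{T/2}\le2$ and $\varphi_t^{1-1/p}\le e\psi_t$. We get
\[
|D\ln\psi_t(\omega)[\dot\omega]|\le\frac{8ep}{\sqrt\kappa}\|\dot\omega,0\|_t\le\frac{|u|}p+12p(\|\Delta\|_F+|\eta|),
\]
and we integrate along the segment from $\omega$ to $\tilde\omega$.

\emph{The last step.} The derivative of the log-density of $\cN(\mu,Q)$, evaluated at $\mu+Q^{1/2}g$, is $\ip\eta g+\frac12(g^\top\Delta g-\tr\Delta)$. For standard Gaussian $g$, hypercontractivity \cite{OD14} bounds its $L_p$ norm by $\sqrt p|\eta|+p\|\Delta\|_F$. By Cauchy--Schwarz,
\[
|Z|+\sqrt p|\eta|+p\|\Delta\|_F\le\sqrt{(12p+4p^2)/\kappa}\;\|\dot\omega,Z\|_T .
\]
H\"older's inequality now gives \eqref{eq:claim} for $t=T$.

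\emph{The coupling.} Let $t<T$, and move the state along $\omega+\lambda\dot\omega$. The law of a step does not change if $Q(\lambda)^{-1/2}$ in the definition of $F_V$ is replaced by any $L$ with $L^\top L=Q(\lambda)^{-1}$. We use $L=(I+\lambda\Delta)^{-1/2}Q^{-1/2}$. Define a linear map $J\colon v\mapsto Y=(Y_V)_{V\subseteq[n]}$ by
\begin{equation}\label{eq:Y}
Y_V=\Big(\sum_{i\in V}u_i\Big)F_V+\frac1w\sum_{j\notin V}u_jF_{V\cup j}-\frac12\Delta F_V .
\end{equation}
By \eqref{eq:deriv}, at $\lambda=0$ we have $\dot F_V=Y_V$ for $V\ne\emptyset$, and $\sqrt h\,Q^{-1/2}\dot\Theta_\emptyset=Y_\emptyset$. Apply Cauchy--Schwarz and Lemma~\ref{lem:fourier} to each of the three terms of \eqref{eq:Y}. This gives
\begin{equation}\label{eq:Ybounds}
|Y|\le3\sqrt\gamma\,|v|,\qquad\sum_V|V|\,|Y_V|^2\le p|Y|^2+9\cdot2^{-p}\gamma|v|^2 .
\end{equation}
For the middle term we used that each set $V'$ arises as $V\cup j$ in exactly $|V'|$ ways.

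Now replace $\zeta$ by $\zeta-\lambda Y$, and compensate with the likelihood ratio $\exp(\lambda\ip Y\zeta-\lambda^2|Y|^2/2)$. Differentiating $\varphi_t(\omega)=\E\varphi_{t+1}(\omega')$ at $\lambda=0$ gives
\[
D\varphi_t(\omega)[\dot\omega]+Z\varphi_t(\omega)=\E\big[D\varphi_{t+1}(\omega')[\dot\omega']+Z'\varphi_{t+1}(\omega')\big],\qquad Z'=Z+\ip Y\zeta,
\]
where $\dot\omega'=(u',\dot Q',\dot\mu')$ is the derivative of the next state under this coupling. By the induction hypothesis and H\"older's inequality, it remains to prove
\begin{equation}\label{eq:goal}
\big(\E\|\dot\omega',Z'\|_{t+1}^p\big)^{2/p}\le(1+h)\|\dot\omega,Z\|_t^2 .
\end{equation}

\emph{The weights.} Differentiating \eqref{eq:step} and using $|\pi'|\le1$ gives $|u'|\le|\bar u+G|$, where
\[
\bar u_i=u_i-\kappa\sum_{V\ni i}\ip{F_V}{Y_V}-\frac\kappa w\sum_{V\not\ni i}\ip{F_{V\cup i}}{Y_V},\qquad
G_i=\frac\kappa w\sum_{V\not\ni i}\ip{Y_{V\cup i}}{\zeta_V}.
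\]
We have $\E|G|^2=\kappa^2w^{-2}\sum_V|V||Y_V|^2$. Since $9\kappa\gamma\le1$ and $2^{-p}\le h$, \eqref{eq:Ybounds} yields
\begin{equation}\label{eq:G}
p\,\E|G|^2\le\tfrac\kappa2|Y|^2+\tfrac h2|v|^2 .
\end{equation}

\emph{The covariance.} Let $X=\sum_V(Y_VF_V^\top+F_VY_V^\top)$, so $\|X\|_F\le2\sqrt\gamma|Y|\le6\gamma|v|$. For $V\neq\emptyset$ we have $\sqrt h\,Q^{-1/2}\dot\Theta_V=Y_V+\frac12\Delta F_V$. Hence, up to an orthogonal conjugation, the new value of $\Delta$ is
\[
\Delta'=(I+P)^{-1/2}\big(\Delta+\tfrac12(\Delta P+P\Delta)+X\big)(I+P)^{-1/2}.
\]
Work in an eigenbasis of $P$, whose eigenvalues $\lambda_i$ lie in $[0,\gamma]$. The entry $\Delta_{ij}$ is multiplied by the ratio of the arithmetic and geometric means of $1+\lambda_i$ and $1+\lambda_j$, which lies in $[1,1+\gamma^2]$. The entry $X_{ij}$ is multiplied by a number in $[1-\gamma,1]$. Using $\gamma^2\le h/(36\kappa)$,
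\begin{equation}\label{eq:second}
\tfrac{\sqrt\kappa}2\|\Delta'-(\Delta+X)\|_F\le\tfrac{\sqrt\kappa}2\big(\gamma^2\|\Delta\|_F+\gamma\|X\|_F\big)\le4\sqrt\kappa\,\gamma^2|v|\le\tfrac h9|v| .
\end{equation}

\emph{The gradient step.} Taking the adjoint of \eqref{eq:Y} shows that $J^\top Y=\big((u-\bar u)/\kappa,\ -X/(2\sqrt\kappa)\big)$. Therefore
\[
\big(\bar u,\ \tfrac{\sqrt\kappa}2(\Delta+X)\big)=(I-\kappa J^\top J)\,v .
\]
This is a gradient step on the convex function $\frac12|Jv|^2$. As $\kappa\|J\|^2\le9\kappa\gamma\le1$, its squared length is at most $|v|^2-\kappa|Y|^2$. Together with \eqref{eq:second},
\begin{equation}\label{eq:dissipate}
|\bar u|^2+\tfrac\kappa4\|\Delta'\|_F^2\le(1+\tfrac h2)|v|^2-\kappa|Y|^2 .
\end{equation}

\emph{The mean.} Since $Q'\succeq Q$, the new value of $\eta$ satisfies $|\eta'|\le|\eta|+\sqrt h\,|Y_\emptyset|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
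\frac{\kappa|\eta'|^2}{4(1+th+h)}\le\frac{\kappa|\eta|^2}{4(1+th)}+\frac\kappa4|Y|^2 .
\end{equation}

Finally, apply Lemma~\ref{lem:moment}. The quantities $\bar u,\Delta',\eta'$ do not depend on $\zeta$, and the Gaussian part is $(G,\sqrt{\kappa/(4p)}\,\ip Y\zeta)$. Its last coordinate contributes $\frac\kappa4|Y|^2$ to the bound. Adding \eqref{eq:G}, \eqref{eq:dissipate} and \eqref{eq:mean}, the multiples of $\kappa|Y|^2$ sum to $\frac14+\frac12-1+\frac14=0$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Implementation and Privacy Guarantees}\label{sec:impl}
Write $\approx$ for $(1,e^{-p/2})$-closeness. A \emph{perturbed chain} is a run of Algorithm~\ref{alg} in which $\Phi,\Sigma,C$ are replaced by estimates chosen before $\xi$ is drawn. The estimates of $\Sigma$ and $C$ must be positive semidefinite. With probability at least $1-e^{-p}$, all estimates in all steps must be within $(nT)^{-4}$, in Frobenius norm, of the exact statistics of the current state.

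\begin{lem}\label{lem:perturb}
The outputs of a perturbed chain and of the exact chain, started in the same state, satisfy $\approx$.
\end{lem}
\begin{proof}
Replace any inaccurate estimate by the exact value. This changes the output by at most $e^{-p}$ in total variation. From the current state $\hat\omega_t$, take a perturbed step and an exact step with the same $\xi$. We have $\|\hat C^{1/2}-C^{1/2}\|\le\|\hat C-C\|^{1/2}\le(nT)^{-2}$, and $|\xi|\le n$ except with probability $e^{-p}$. In that case, since $\kappa\le T/36$ and $w^2\le n$, Lemma~\ref{lem:contract} shows that the two resulting values of $\ln\psi_{t+1}$ differ by at most $1/T$.

Thus each of $\E\psi_{t+1}(\hat\omega_{t+1})$ and $\E\psi_t(\hat\omega_t)$ is at most $e^{1/T}$ times the other, plus $2e^{-p}$. Iterating over $t$ gives multiplicative factor $e$ and total additive error at most $12Te^{-p}\le e^{-p/2}$.
\end{proof}

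To implement a step, draw $M$ masks. For each mask $z$, estimate $\Phi(x\circ z)$ and every $g_i(z)$ from $M$ subsamples $I\sim x\circ z$, using $a(I)$ and $x_i(a(I\cup\{i\})-a(I\setminus\{i\}))$. Then form the empirical mean, covariance and Gram matrix corresponding to \eqref{eq:stats}. The two matrices are positive semidefinite, and all averaged quantities are bounded by $4\sigma^{-2}$. By Hoeffding's inequality and a union bound, $M=\mathrm{poly}(n,T)$ makes this a perturbed chain.

\begin{thm}\label{thm:privacy}
For every $\A$, the implementation of Algorithm~\ref{alg} is $(5,\delta)$-DP.
\end{thm}
\begin{proof}
Let $S,S'$ differ in record $k$. Write $\mathrm{Alg}(S)$ for the output of the implementation. Write $\mathrm{Ex}(S,c)$ for the output of the exact chain started at $(c,\sigma^2I_d,0)$. We claim that
\[
\mathrm{Alg}(S)\approx\mathrm{Ex}(S,0)\approx\mathrm{Ex}(S,-pe_k)\approx\mathrm{Ex}(S',-pe_k)\approx\mathrm{Ex}(S',0)\approx\mathrm{Alg}(S').
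\]
The first and last relations are Lemma~\ref{lem:perturb}. The second and fourth follow from Lemma~\ref{lem:contract}. For the third, we show that the exact chain on $S'$, started at $c=-pe_k$, is a perturbed chain for $S$.

We always have $|g_i(z)|\le2x_i\le e^{c_i}$. So while $c_k\le-p/2$, the noise added to $c_k$ has total variance at most $\kappa^2e^{-p}/\sigma^2\le1$. The drift and the minimum can only decrease $c_k$. By the maximal inequality for martingales with Gaussian increments, $c_k$ ever exceeds $-p/2$ with probability at most $e^{-p^2/8}\le e^{-p}$.

The functions $f$ for $S$ and $S'$ agree on sets that omit $k$. Hence, while $c_k\le-p/2$, the vectors $\Phi(x\circ z)$ and $g_i(z)$ for the two datasets differ by at most $4e^{-p/2}$. The statistics then differ by at most $nTe^{-p/2}\le(nT)^{-4}$, as required.

Chaining the five relations gives $(5,86e^{-p/2})$-closeness, and $86e^{-p/2}\le\delta$.
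\end{proof}

\subsection{Utility Guarantees}
Let $x^{(t)}$ be the vector of sampling probabilities at time $t$, so that $x^{(0)}=(q,\dots,q)$.

\begin{lem}\label{lem:drift}
For every dataset, with probability at least $1-Te^{-p}$ the exact chain satisfies the following. For all $t<T$ and all $b\colon2^{[n]}\to[0,1]$,
\[
\E_{I\sim x^{(t)}}b(I)\le\big(e^B\,\E_{I\sim x^{(0)}}b(I)\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Since $\|P\|\le1$, each step satisfies $\tr P\le2\ln\det(I+P)=2\ln(\det Q'/\det Q)$. The final $Q$ is at most $(1+\sigma^2)I_d$. By Lemma~\ref{lem:fourier}, on every trajectory
\[
\sum_t\sum_V|V|\,|F_V|^2\le p\sum_t\tr P+T2^{-p}\gamma\le2pd\ln(1+\sigma^{-2})+1\le p^2d .
\]
By \eqref{eq:step}, the drifts have total $\ell_1$ norm at most $\kappa p^2d/2$. The noise vectors have total conditional variance at most $\kappa^2w^{-2}p^2d=\kappa d/2$.

Let $\bar c^{(t)}$ be obtained from the same noise vectors and the same minimum with $0$, but without the drifts. Then $\|c^{(t)}-\bar c^{(t)}\|_1\le\kappa p^2d/2$. Let $s_t\ge0$ be $\kappa d/2$ minus the variance used before step $t$; note that $s_{t+1}$ is known at time $t$. Lemma~\ref{lem:moment}, applied to the vector $(\bar c^{(t)},\sqrt{ps_{t+1}})$, shows that $(|\bar c^{(t)}|^2+ps_t)^{p/2}$ is a supermartingale. By Markov's inequality, $|\bar c^{(t)}|^2\le e^2p\kappa d/2$ for all $t<T$, except with probability $Te^{-p}$. In that case
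\[
\sum_i\big(1-e^{c_i^{(t)}}\big)^2\le2\|c^{(t)}-\bar c^{(t)}\|_1+2|\bar c^{(t)}|^2\le Wd .
\]
The likelihood ratio of $I\sim x^{(t)}$ to $I\sim x^{(0)}$ therefore has second moment
\[
\prod_i\Big(1+\frac{(x_i^{(t)}-q)^2}{q(1-q)}\Big)\le\exp(2qWd)\le e^B .
\]
The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil150n/\eps\rceil$, and let $\M$ run the implementation on $n$ randomly chosen records. Since $n=O(p^7(m+B+p)d/B)$, the sample size is as claimed. Part (i) follows from Theorem~\ref{thm:privacy} and Lemma~\ref{lem:amp}. Part (ii) is immediate from the construction.

For (iii), consider the exact chain on $S\sim\cP^n$. Call $a(I)$ \emph{bad} if $\|a(I)-\theta\|>\alpha$. Under $I\sim x^{(0)}$, a Chernoff bound gives $\Pr[|I|<m]\le e^{-B-p}$. When $|I|\ge m$, the input to $\A$ is distributed as $\cP^m$. So the overall probability of a bad output is at most $2e^{-B}(\nu\delta)^5$. By Markov's inequality, except with probability $\delta/100$ over $S$, its probability given $S$ is at most $e^{-B}\nu^4/256$. On the event of Lemma~\ref{lem:drift}, it is then at most $\beta=\nu^2/16$ under every $x^{(t)}$.

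Condition on such a dataset and trajectory. Let $a=a(I)$, where $t$ is uniform in $\{0,\dots,T-1\}$ and $I\sim x^{(t)}$. The final mean is $\mu=\E a$, so $\|\mu-\theta\|\le\alpha+2\beta$. By Lemma~\ref{lem:fourier}, the final covariance satisfies $Q\preceq Q_1+Q_2$, where
\[
Q_1=r\,\E\big[(a-\theta)(a-\theta)^\top\mathbf 1_{\text{not bad}}\big],\qquad Q_2=\sigma^2I_d+r\,\E\big[(a-\theta)(a-\theta)^\top\mathbf 1_{\text{bad}}\big].
\]
Let $G_j\sim\cN(0,Q_j)$ be independent. By Anderson's inequality, the seminorm of the output noise is stochastically dominated by $\|G_1+G_2\|$. Gaussian concentration and $r\le1/(100p)$ give, except with probability $2e^{-p}$,
\[
\|G_1\|\le\sqrt r\,(\tau+\sqrt{2p})\,\alpha\le\tau\alpha,\qquad |G_2|\le2\sqrt p\,\sqrt{d\sigma^2+4r\beta}\le0.6\,\nu .
\]
Hence the exact chain has error at most $(1+\tau)\alpha+\nu$, except with probability $\delta/100+(T+2)e^{-p}\le\delta/10$. By Lemma~\ref{lem:perturb}, the implementation fails with probability at most $e\delta/10+e^{-p/2}\le\delta$.
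\end{proof}

\section{Applications to Optimization and Robust Estimation}\label{sec:apps}

\subsection{Localization Without Stability}
Let $\K\subset\R^d$ be a closed convex set of diameter $D$ onto which we can project. Let the population loss $F$ be convex and $G$-Lipschitz on $\K$. We assume nothing about how a sample is related to $F$. In particular, individual losses may be non-convex, non-smooth or unbounded.

\begin{thm}\label{thm:sco}
Let $0<\alpha\le GD$, $\nu=\alpha/(10GD)$ and $k=1+\lceil2\log_2(GD/\alpha)\rceil$. Suppose that for every $\lambda>0$ and $\theta_0\in\K$, an algorithm given $m$ samples returns an $\alpha$-approximate minimizer of $F(\theta)+\lambda|\theta-\theta_0|^2$ over $\K$, with failure probability at most $e^{-d}(\nu\delta)^5$. Then there is an $(\eps,\delta)$-DP algorithm that uses $O(kp^8(m+d)/\eps)$ samples and has excess population loss at most $18k\alpha$ with probability $1-k\delta$. It uses $\mathrm{poly}(m,d,1/\eps,GD/\alpha,\log(1/\delta))$ operations and calls.
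\end{thm}
\begin{proof}
We follow the localization argument of \cite{FKT20}. Start from any $\theta_0\in\K$. For $i=1,\dots,k$, let $\lambda_i=2^{i-1}\alpha/D^2$, and let $\theta_i^*$ minimize $F(\theta)+\lambda_i|\theta-\theta_{i-1}|^2$ over $\K$. By strong convexity, the given algorithm returns a point within $\sqrt{\alpha/\lambda_i}$ of $\theta_i^*$ whenever it succeeds. Apply Theorem~\ref{thm:main} to it, with $B=d$, on a fresh batch and after rescaling by $D$. Let $\theta_i$ be the projection of the result onto $\K$. The batches are disjoint, so the whole procedure is $(\eps,\delta)$-DP.

We have $G^2/\alpha\le\lambda_k\le2G^2/\alpha$, so $\nu D\le\sqrt{\alpha/\lambda_i}$ for all $i$. Thus, with probability $1-k\delta$, every phase satisfies $|\theta_i-\theta_i^*|\le3\sqrt{\alpha/\lambda_i}$. Optimality of the points $\theta_i^*$ gives $F(\theta_1^*)\le\min_\K F+\alpha$ and
\[
F(\theta_{i+1}^*)\le F(\theta_i^*)+\lambda_{i+1}|\theta_i^*-\theta_i|^2\le F(\theta_i^*)+18\alpha .
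\]
Finally, $F(\theta_k)\le F(\theta_k^*)+3G\sqrt{\alpha/\lambda_k}\le F(\theta_k^*)+3\alpha$. Summing proves the claim.
\end{proof}

\subsection{Losses with Unknown Curvature}
When $F$ is roughly quadratic near its minimum, the algorithm need not accept a regularizer.

\begin{cor}\label{cor:quad}
Let $F\colon\R^d\to\R$ have a minimizer $\theta^*\in\mathbb B$. Suppose that for some unknown $H$ with $0\preceq H\preceq\Lambda I_d$,
\[
F(\theta)-F(\theta^*)\le\alpha\ \Rightarrow\ \|\theta-\theta^*\|_H^2\le\alpha,\qquad
\|\theta-\theta^*\|_H^2\le9\alpha\ \Rightarrow\ F(\theta)-F(\theta^*)\le K\alpha .
\]
Let $\nu=\min\{1/10,\sqrt{\alpha/\Lambda}\}$. If $\A\colon\cX^m\to\mathbb B$ has excess loss at most $\alpha$ except with probability $e^{-d}(\nu\delta)^5$, then $\M$ with $B=d$ has excess loss at most $K\alpha$ except with probability $\delta$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the seminorm $\|\cdot\|_H/\sqrt\Lambda$.
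\end{proof}

As an example, consider well-specified logistic regression with covariates from $\cN(0,H)$, where $H$ is unknown and $\|\theta^*\|_H=O(1)$. For $m\ge C(d+t)$, the maximum likelihood estimator has excess loss $O((d+t)/m)$ with probability $1-e^{-t}$ \cite{CLM24}. The population Hessian is within constant factors of $H$ on every $H$-ball of constant radius around $\theta^*$. So for small $\alpha$, Corollary~\ref{cor:quad} applies with $K=O(1)$ and gives excess loss $O(\alpha)$ from $\tO(d/(\alpha\eps))$ samples. Upper bounds on the range of the estimator and on $\|H\|$ enter the sample size only through logarithms.

\subsection{Robust Estimators}
\begin{cor}
Let $\A\colon\cX^m\to\mathbb B$ be deterministic, $\theta\in\mathbb B$, and $\|\cdot\|\le|\cdot|$ a Euclidean seminorm. Suppose that with probability at least $1/2$ over $S\sim\cP^m$, every $S'$ differing from $S$ in at most $\eta m$ records satisfies $\|\A(S')-\theta\|\le\alpha$. If $\eta^2m\ge12\ln\frac1{\nu\delta}$, then $\M$ achieves error $2\alpha+\nu$ with probability $1-\delta$ from $\tO((m+d/\eta^2)/\eps)$ samples.
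\end{cor}
\begin{proof}
Let $\mathcal G$ be the set of datasets with the stated property. McDiarmid's inequality, applied to both tails of the Hamming distance to $\mathcal G$, gives $\Pr[\mathcal G]\cdot\Pr[\mathrm{dist}(S,\mathcal G)>\eta m]\le e^{-\eta^2m}$. The estimator succeeds on every dataset within distance $\eta m$ of $\mathcal G$, so it fails with probability at most $2e^{-\eta^2m}$. Take $B=\min\{d,\eta^2m/2\}$.
\end{proof}

\section{Limits of Black-Box Transformations}\label{sec:lower}

We first show that the sample size in Theorem~\ref{thm:main} is optimal up to logarithmic factors.

\begin{prop}
Let $d\ge2$, $\nu\le1/(4d)$, and $\delta\le\eps d^{-C}$ for a large universal constant $C$. Let $B'=B+5\ln\frac1{\nu\delta}$ and $m\ge B'$. Every algorithm with properties (i) and (iii) of Theorem~\ref{thm:main} needs $N>md/(B'\eps)$ samples.
\end{prop}
\begin{proof}
Let $\cP$ give mass $B'/(md)$ to each basis vector $e_i$ and the remaining mass to $0$. Let $\A$ return its first nonzero input, or $0$ if there is none. Except with probability $e^{-B'}$, its output has coordinate sum $1$. Apply (iii) with $\theta=e_1$, $\alpha=0$ and the seminorm $|\sum_jy_j|/\sqrt d$. With probability $1-\delta$, the coordinates of $\M(S)$ sum to at least $3/4$, so one of them exceeds $\nu$.

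Let $S_{-i}$ be $S$ with every copy of $e_i$ replaced by $0$. This is an i.i.d.\ sample on which the $i$th coordinate of $\A$ is always $0$. By (iii) with the seminorm $|y_i|$, we have $\Pr[\M(S_{-i})_i>\nu]\le\delta$.

Suppose $N\le md/(B'\eps)$. Then $S$ contains at most $1/\eps$ copies of $e_i$ in expectation. By a Chernoff bound, it contains more than $s=\lceil6\log_2(4d)/\eps\rceil$ copies with probability at most $1/(4d)$. Group privacy gives
\[
\Pr[\M(S)_i>\nu]\le\frac1{4d}+e^{\eps s}(s+1)\delta\le\frac1{2d}.
\]
A union bound over $i$ contradicts the first paragraph.
\end{proof}

The linear-time algorithms of \cite{FKT20} for smooth convex losses satisfy $(\rho^2/2)$-zCDP. By group privacy \cite{BS16}, this notion bounds the KL divergence between the outputs on datasets at distance $s$ by $s^2\rho^2/2$. An efficient black-box transformation with this guarantee cannot avoid the $\sqrt d$ overhead, even for estimators that never fail. The proof adapts the hidden-subset arguments of \cite{LRSS25,SS25}.

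\begin{prop}
Suppose $\M$ takes $N\ge m$ records in $[0,1]$ and makes at most $K\geq1$ calls to $\A$, each on $m$ distinct records. Suppose it is $(\rho^2/2)$-zCDP for every $\A$. Suppose also that for every constant map $\A\equiv\theta\in\mathbb B$, on uniformly random records it outputs a point within $1/10$ of $\theta$ with probability at least $2/3$. Then $N\ge m\sqrt{d-1}/(2\rho\ln(6K))$.
\end{prop}
\begin{proof}
Choose $4^d$ points of $\mathbb B$ with pairwise distances at least $1/4$. For one of them, say $\theta$, the algorithm run with $\A\equiv0$ on uniform records lands within $1/10$ of $\theta$ with probability at most $4^{-d}$.

Let $s=\min\{N,\lceil(N/m)\ln(6K)\rceil\}$. Draw $S$ uniformly, and obtain $S'$ by resampling a random set of $s$ positions. Let $\A$ return $\theta$ if its input contains one of the new records, and $0$ otherwise. On $S$ this map behaves like the constant $0$.

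The resampled positions are independent of $S'$. So in a run on $S'$ with the constant map $\theta$, each call misses all of them with probability at most $1/(6K)$. Hence $\M$, run on $S'$ with our $\A$, lands within $1/10$ of $\theta$ with probability at least $1/2$. By convexity of the KL divergence and data processing,
\[
s^2\rho^2/2\ge\tfrac12\ln(4^d)-\ln2=(d-1)\ln2 .
\]
Since $s\le2(N/m)\ln(6K)$, the claim follows.
\end{proof}

\end{document}
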